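# EQUILIBRIUM PRICES AND RESTRICTED KUHN-TUCKER VECTORS: THE EXACT GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a convex program over a polyhedron, regularized by an affine set which contains the feasible set and on which the implicit equality constraints are affine. Wolkowicz proved that a restricted Kuhn-Tucker vector gives equilibrium prices for an associated set of stable perturbations, and he conjectured the converse. We show that the converse is false, and we determine exactly how much of it survives. Every equilibrium price vector becomes a restricted Kuhn-Tucker vector after a surcharge in one fixed direction. Subject to this, the equilibrium prices can form any closed convex set of nonnegative vectors containing the restricted Kuhn-Tucker vectors. The full converse holds if the feasible set meets the relative interior of the polyhedron. For linear programs, deciding whether it holds is $\Pi_2^p$-complete, and the equilibrium prices may admit no extended formulation of polynomial size.

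## I. INTRODUCTION

Our subject is the convex program

$$\mu=\inf\{p(x): g^k(x)\le 0,\ k\in P=\{1,\dots,m\},\ x\in\Omega\}. \tag{P}$$

Throughout, $p,g^k:\mathbb R^n\to\mathbb R$ are convex and $\Omega$ is a polyhedron. The value $\mu$ is finite but need not be attained.

An unstable program, one with no Kuhn-Tucker vector, regains multipliers when its Lagrangian is restricted to a suitable regularizing set $G$. The *restricted Kuhn-Tucker vectors* form the set

$$K(G)=\{\lambda\ge0: p(x)+\lambda g(x)\ge\mu\ \text{ for all } x\in\Omega\cap G\}.$$

Let $\mu(\varepsilon)$ be the value of (P) with constraints $g(x)\le\varepsilon$, and let $\mu_G(\varepsilon)$ be the value when $x\in G$ is also required. Wolkowicz [12] introduced the *stable perturbations*

$$\varepsilon(G)=\{\varepsilon\in\mathbb R^m:\mu(\varepsilon)=\mu_G(\varepsilon)\}.$$

The *equilibrium prices* are those at which no stable perturbation is worth buying:

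$$E(G)=\{\lambda\ge0:\mu(\varepsilon)+\lambda\varepsilon\ge\mu\ \text{ for all }\varepsilon\in\varepsilon(G)\}.$$

For $G=\mathbb R^n$, the equality $K(G)=E(G)$ is classical [9, Section 28]. Extending the optimality conditions of [1,2], Wolkowicz gave six regularizing sets $G_1,\dots,G_6$ for faithfully convex constraints and proved

$$K(G)\subset E(G) \tag{1}$$

[12, Theorems 2 and 3]. He conjectured that equality holds, and suggested that otherwise $\varepsilon(G)$ could be enlarged. Both alternatives fail for a program with two variables and one constraint (Example 1).

Our main result describes every way in which the conjecture can fail. For the affine regularizing sets defined in Section II, which cover all six choices, the pairs $(K,E)=(K(G),E(G))$ that occur are exactly those with

$$K=B+R,\qquad K\subset E\subset (K-R)\cap\mathbb R^m_+. \tag{2}$$

Here $B\subset\mathbb R^m_+$ is nonempty, compact and convex, $R\subset\mathbb R^m_+$ is a polyhedral cone, and $E$ is closed and convex. Every such pair occurs with quadratic constraints and the largest set $G_6$. Thus no general relation between the two sets can improve on (2). This is proved in Section III.

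Section IV gives a constraint qualification for equality in (1). It is the weakest possible when all constraints are affine on $\Omega\cap G$. It proves the conjecture for $G_1,G_2,G_3$, and for all six sets when $\Omega=\mathbb R^n$. Section V gives lower bounds for computing and describing $E(G)$, and closes with two examples.

We know of no earlier work on the conjecture. Im and Wolkowicz [7] study shadow prices of linear programs without strict feasibility, where the recession directions of the dual optimal set play the role of our cone $R$. Stable perturbations are also related to inverse optimization. Buchheim and Duer [3] show that it is NP-hard to decide whether some choice of parameters gives a linear program an optimal solution in a target set. Sugishita and Carvalho [11] prove NP-completeness of bilevel linear programming with one upper-level variable, and Theorem 5 adapts their encoding of truth assignments in one number.

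## II. PRELIMINARIES

Inner products are written by juxtaposition, $\mathbf 1$ is the vector of ones, and $C^+$ is the nonnegative polar cone of $C$. We set $\inf\emptyset=+\infty$, so infeasible perturbations impose no condition on $E(G)$. Let

$$F_\varepsilon=\{x\in\Omega:g(x)\le\varepsilon\},\qquad F=F_0,$$

$$P^==\{k:g^k=0\text{ on }F\},\qquad F^==\{x\in\Omega:g^k(x)\le0,\ k\in P^=\}.$$

Averaging feasible points gives $x_1\in F$ with $g^k(x_1)<0$ for all $k\notin P^=$.

Call $G$ *admissible* if it is an affine set containing $F$ and each $g^k$, $k\in P^=$, is affine on the polyhedron

$$Q=\Omega\cap G.$$

The segment from $x_1$ to any point of $F^=$ has an initial piece in $F$. Hence every admissible $G$ satisfies

$$F^=\subset G. \tag{3}$$

We write $\bar g=(\bar g^k)_{k\in P^=}$ for affine functions on $\mathbb R^n$ that agree with these $g^k$ on $Q$. Vectors indexed by $P^=$ are extended by zeros when necessary.

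We now recall the sets of [12]. A convex function $f$ is *faithfully convex* if, whenever it is affine on a segment, it is affine on the line through that segment. Fix $\hat x\in F$. Let $D_f^a$ and $D_f^=$ consist of the directions $d$ for which $f(\hat x+td)$ is affine, respectively constant, for small $t\ge0$. For faithfully convex $f$ these are subspaces, and $f$ is affine on $\hat x+D^a_f$ [9, Theorem 8.8].

Suppose that the $g^k$, $k\in P^=$, are faithfully convex. Put $f=\max_{k\in P^=}g^k$. Let $h$ be a nonnegative combination of these constraints in which each nonaffine one has positive weight. The six sets are

$$G_1=\{x:g^k(x)=0,\ k\in P^=\},\qquad G_2=\hat x+D_f^=,\qquad G_3=\hat x+\bigcap_{k\in P^=}D^=_{g^k},$$

$$G_4=\hat x+D_h^=,\qquad G_5=\hat x+\bigcap_{k\in P^=}D^a_{g^k},\qquad G_6=\hat x+D_h^a .$$

All are taken to be $\mathbb R^n$ if $P^==\emptyset$.

A sum of convex functions is affine on a segment only if each summand is. Therefore $F\subset G_3\subset G_4\subset G_5=G_6$, and these four sets are admissible. Moreover,

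$$\Omega\cap G_1=\Omega\cap G_2=\Omega\cap G_3=F^=. \tag{4}$$

Indeed, $G_3\subset G_1\cap G_2$. Conversely, a segment from $\hat x$ to a point of $\Omega\cap G_1$ or $\Omega\cap G_2$ starts in $F^=$, and so lies in $G_3$ by (3). Since $K(G)$ and $E(G)$ depend only on $\Omega\cap G$, admissible sets cover all six choices.

**LEMMA 1** [9, Theorem 28.2]. Consider the minimization of a finite convex function over a polyhedron, subject to finitely many finite convex inequality constraints. If the value is finite and some feasible point satisfies every nonaffine constraint strictly, then a Kuhn-Tucker vector exists.

**LEMMA 2** Let $G$ be admissible. Then $K(G)$ and $E(G)$ are closed and convex, and $\emptyset\ne K(G)\subset E(G)$. If $x\in Q$ and $F_{g(x)}\subset G$, then

$$p(x)+\lambda g(x)\ge\mu\qquad\text{for all }\lambda\in E(G).$$

PROOF. Both sets are intersections of closed halfspaces. As in [12], Lemma 1 on $Q$, with $\bar g^k$ in place of $g^k$ for $k\in P^=$, shows that $K(G)\neq\emptyset$. Each $\lambda\in K(G)$ satisfies $\mu_G(\varepsilon)+\lambda\varepsilon\ge\mu$ for all $\varepsilon$, which gives (1). Finally, $F_{g(x)}\subset G$ implies $g(x)\in\varepsilon(G)$, and $p(x)\ge\mu(g(x))$. ∎

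## III. THE BEST POSSIBLE CONVERSE

**THEOREM 1** Let $G$ be admissible and let

$$R=\{\beta\in\mathbb R^m_+:\beta g(x)\ge0\text{ for all }x\in Q\}.$$

(a) $R$ is a polyhedral cone whose members vanish outside $P^=$.

(b) Fix $\alpha\in\operatorname{ri}R$. For every $\lambda\in E(G)$ there is $t\ge0$ with $\lambda+t\alpha\in K(G)$.

(c) $K(G)=B+R$ for some nonempty compact convex $B\subset\mathbb R^m_+$.

In particular, $(K(G),E(G))$ satisfies (2).

PROOF. (a): Evaluation at $x_1$ shows that members of $R$ vanish outside $P^=$. Let $D$ be the cone generated by $\bar g(Q)+\mathbb R_+^{P^=}$. This generating set is a polyhedron containing the origin, so $D$ is polyhedral [9, Corollary 19.7.1]. We have $R=D^+$. Thus $R$ is polyhedral and $R^+=D$.

(b): Let $x\in Q$ satisfy $\alpha\bar g(x)\le0$. The linear function $\beta\mapsto\beta\bar g(x)$ is nonnegative on $R$ and vanishes at the relative interior point $\alpha$. It therefore vanishes on $R$, so $-\bar g(x)\in R^+=D$. Hence there are $x'\in Q$ and $\tau>0$ with

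$$\bar g(x')\le-\tau\bar g(x).$$

For $z\in F_{g(x)}$, convexity now gives

$$\frac{\tau z+x'}{1+\tau}\in F^=\subset G.$$

Since $G$ is affine and contains $x'$, it contains $z$. Thus $F_{g(x)}\subset G$.

By Lemma 2, each $\lambda\in E(G)$ satisfies

$$\inf\{p(x)+\lambda g(x):\alpha\bar g(x)\le0,\ x\in Q\}\ge\mu .$$

This program has one affine constraint, and $x_1$ is feasible. Lemma 1 supplies a multiplier $t\ge0$, and then $\lambda+t\alpha\in K(G)$.

(c): Clearly $K(G)+R\subset K(G)$. It suffices to write each $\lambda\in K(G)$ as a member of $R$ plus a member of $K(G)$ whose norm is bounded independently of $\lambda$.

Split $\lambda=\lambda'+\lambda''$, with $\lambda'$ supported on $P^=$ and $\lambda''$ supported off $P^=$. The inequality $p(x_1)+\lambda g(x_1)\ge\mu$ bounds $\lambda''$. On $Q$ we have $p+\lambda''g\ge\mu-\lambda'\bar g$. Separate the open epigraph of the finite convex function on the left from the hypograph over $Q$ of the function on the right. This gives an affine function $a$ with

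$$p+\lambda''g\ge a\ \text{ on }\mathbb R^n,\qquad a+\lambda'\bar g\ge\mu\ \text{ on }Q.$$

Then $a(x_1)\ge\mu$, and $a$ has an upper bound independent of $\lambda$ on the unit ball about $x_1$. So the coefficients of $a$ are uniformly bounded.

Consider the set

$$\{\nu\in\mathbb R_+^{P^=}:a+\nu\bar g\ge\mu\text{ on }Q\},$$

which contains $\lambda'$. Testing on finitely many points and directions that generate $Q$ describes this set by a linear system with a fixed matrix and a right-hand side affine in $a$. It is therefore a pointed polyhedron with recession cone $R$ and uniformly bounded vertices. Thus $\lambda'=\nu+\beta$, where $\beta\in R$ and $\nu$ is a uniformly bounded member of this polyhedron. Finally, $\nu+\lambda''\in K(G)$. ∎

The next theorem shows that Theorem 1 cannot be strengthened.

**THEOREM 2** Let $B\subset\mathbb R^m_+$ be nonempty, compact and convex, and let $R\subset\mathbb R^m_+$ be a polyhedral cone. Let $K=B+R$, and let $E$ be any closed convex set with

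$$K\subset E\subset(K-R)\cap\mathbb R^m_+ .$$

There is a program (P) with at most $m+2$ variables, $m$ convex constraints of degree at most two, and attained infimum, such that $G=G_5=G_6$ gives

$$K(G)=K,\qquad E(G)=E.$$

If $R\ne\{0\}$, the program is unstable.

PROOF. For $C\subset\mathbb R^m_+$, put $\sigma_C(x)=\sup_{\lambda\in C}(-\lambda x)$. This function is convex and nonincreasing in each coordinate. If $R=\{0\}$, take $\Omega=\mathbb R^m$, $g(x)=x$ and $p=\sigma_B$. Then $G=\mathbb R^m$ and $K(G)=E(G)=B$.

Suppose $R\ne\{0\}$. Fix $\alpha\in\operatorname{ri}R$, so that $\alpha\mathbf 1>0$, and put

$$D=R^+,\qquad N=\{\varepsilon\in D:\alpha\varepsilon=0\}=R^\perp .$$

Then $D+\mathbb R^m_+=D$. The function $\sigma_K$ equals $\sigma_B$ on $D$ and $+\infty$ elsewhere.

*The construction.* Define

$$\theta(x)=\sum_{k=1}^m\exp(-x_k)-m-1,\qquad T=\{x:\sigma_E(x)\le\theta(x)\},$$

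$$\varphi=\max\{\sigma_B,\theta\},\qquad \psi(x)=\sup_{u\in T}\{\theta(u)+\nabla\theta(u)(x-u)\}.$$

The set $T$ is closed, and $T\subset D$ because $\sigma_E\ge\sigma_K$. The functions $\varphi$ and $\psi$ are finite, convex and nonincreasing, except that $\psi\equiv-\infty$ if $T$ is empty. We claim that

$$\psi=\varphi\ \text{ on }T,\qquad \psi<\varphi\ \text{ off }T. \tag{5}$$

On $T$ we have $\sigma_B\le\sigma_E\le\theta=\psi$, which proves the first assertion. For $x\notin T$, choose a closed ball about $x$ that misses $T$. By strict convexity, the quantity

$$\theta(x)-\theta(u)-\nabla\theta(u)(x-u)$$

has a positive minimum over $u$ on the boundary of the ball. It is nondecreasing as $u$ moves away from $x$ along a ray. Hence $\psi(x)<\theta(x)\le\varphi(x)$.

The program has variables $(x,y,z)\in\mathbb R^m\times\mathbb R\times\mathbb R$ and data

$$p=\max\{\varphi(x)-y-z,\ \psi(x)\},\qquad g=x+(y^2+z^2)\mathbf 1,$$

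$$\Omega=\{(x,y,z):x+y\mathbf 1\in D,\ \ 0\le y\le\alpha x\}.$$

Every point of $F_\varepsilon$ satisfies

$$0\le y\le\alpha x\le\alpha\varepsilon-(y^2+z^2)\,\alpha\mathbf 1. \tag{6}$$

For $\varepsilon=0$ this forces $y=z=0$, and also $x_k=0$ whenever $\alpha_k>0$. Thus $P^=\ne\emptyset$, $G=G_5=G_6=\{y=z=0\}$, and $Q=D\times\{0\}\times\{0\}$. By monotonicity,

$$\mu_G(\varepsilon)=\varphi(\varepsilon)\ \text{ for }\varepsilon\in D,\qquad \mu_G(\varepsilon)=+\infty\ \text{ otherwise.}$$

In particular $\mu=0$, attained at the origin. At the points $(0,0,z)\in\Omega$ with $0<z\le1$, we have $p=-z$ and $g=z^2\mathbf 1$. So no Kuhn-Tucker vector exists.

*The restricted Kuhn-Tucker vectors.* We have $\varphi\ge\sigma_B$, with equality near $0$ because $\theta(0)=-1$. By homogeneity, $\lambda\ge0$ lies in $K(G)$ exactly when $\sigma_B(x)+\lambda x\ge0$ on $D$. This says that $-\lambda x\le\sigma_K(x)$ for all $x$, that is, $\lambda\in K$.

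*The stable perturbations.* We show that

$$\varepsilon(G)\cap D=T\cup N. \tag{7}$$

If $\varepsilon\in N$, then (6) gives $F_\varepsilon\subset G$. If $\varepsilon\in T$, each point of $F_\varepsilon$ has $x\le\varepsilon$, and so $p\ge\psi(x)\ge\psi(\varepsilon)=\varphi(\varepsilon)$. In both cases $\varepsilon\in\varepsilon(G)$.

Now let $\varepsilon\in D\setminus(T\cup N)$. Since $\alpha\varepsilon>0$, the point $(\varepsilon-y^2\mathbf 1,y,0)$ lies in $F_\varepsilon$ for small $y>0$. Its objective value is at most

$$\max\{\varphi(\varepsilon)-y,\ \psi(\varepsilon)\}+O(y^2).$$

By (5), this is less than $\varphi(\varepsilon)$ for small $y$. This proves (7).

*The equilibrium prices.* By (7), $E(G)$ consists of the $\lambda\ge0$ with $\varphi(\varepsilon)+\lambda\varepsilon\ge0$ on $T\cup N$.

Let $\lambda\in E$. On $T$ we have $\varphi(\varepsilon)\ge\sigma_E(\varepsilon)\ge-\lambda\varepsilon$. Since $\lambda\in b+R-R$ for some $b\in B$, on $N$ we have $-\lambda\varepsilon=-b\varepsilon\le\varphi(\varepsilon)$. Thus $\lambda\in E(G)$.

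Conversely, let $\lambda\ge0$ lie outside $E$. Separation gives $d$ with $\sigma_E(d)<-\lambda d$. The continuous function

$$t\mapsto\theta(td)-t\sigma_E(d)$$

equals $-1$ at $t=0$ and tends to $+\infty$ as $t\to\infty$. To see the latter, note that $\theta(td)$ grows exponentially if $d$ has a negative component. If instead $d\ge0$, then $\sigma_E(d)<0$ and $\theta$ is bounded below. At a zero $t>0$ of this function, $td\in T$ and

$$\varphi(td)+\lambda(td)=t\,(\sigma_E(d)+\lambda d)<0.$$

Hence $\lambda\notin E(G)$. ∎

**REMARK 1.** Take $B=\{b\}$ and $R=\mathbb R^m_+$. Then $K(G)$ is a translated orthant, while $E(G)$ can be any closed convex set between it and $\mathbb R^m_+$.

## IV. A CONSTRAINT QUALIFICATION FOR THE FULL CONVERSE

Admissibility does not depend on the objective. We can therefore ask which constraint systems give equality in (1) for every objective.

**THEOREM 3** Let $G$ be admissible, let $x^\circ\in\operatorname{ri}Q$, and let $J\supset P^=$ index the constraints that are affine on $Q$. If

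$$\{z\in\Omega:g^k(z)\le g^k(x^\circ),\ k\in J\}\subset G, \tag{8}$$

then $E(G)=K(G)$ for every convex $p$ with $\mu$ finite. When $J=P$, condition (8) is also necessary for this conclusion.

PROOF. Assume (8) and let $x\in Q$. Write $x^\circ=\tau x+(1-\tau)x'$ with $x'\in Q$ and $0<\tau<1$. If $z\in F_{g(x)}$, then $\tau z+(1-\tau)x'$ belongs to the left side of (8). It lies in $G$, and hence so does $z$. Lemma 2 now gives $E(G)\subset K(G)$.

Next suppose that $J=P$ and that some $z\in\Omega\setminus G$ has $g(z)\le g(x^\circ)$. Put $d=z-x^\circ$. Any $x\in\operatorname{ri}Q$ can be written as $\tau x^\circ+(1-\tau)x'$ with $x'\in Q$ and $0<\tau<1$. Then

$$x+\tau d=\tau z+(1-\tau)x'\in F_{g(x)}\setminus G. \tag{9}$$

As $F\subset G$, it follows that $F\cap\operatorname{ri}Q=\emptyset$.

Choose $M>0$ so that every point of $\operatorname{aff}Q$ within distance $1/M$ of $x^\circ$ lies in $\operatorname{ri}Q$. Choose an affine function $a$ that vanishes on $G$ and has $a(z)>M\|d\|$. With $\hat x\in F$, define the convex function

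$$p(x)=\min_{0\le t\le1}\big\{M\|x-\hat x-t(x^\circ-\hat x)\|-t\big\}-a(x).$$

If $x\in Q$ and $p(x)<0$, then $x=(1-t)\hat x+tw$ for some $0<t\le1$ and some $w\in\operatorname{aff}Q$ with $\|w-x^\circ\|<1/M$. Hence $x\in\operatorname{ri}Q$. So $p\ge0$ on $F$, and $\mu=p(\hat x)=0$. Since $p(x^\circ)\le-1$, we have $0\notin K(G)$.

Suppose $\mu_G(\varepsilon)<0$. As $p$ is coercive on $G$, this value is attained, necessarily at some $x\in\operatorname{ri}Q$. The point (9) lies in $F_\varepsilon$, and

$$p(x+\tau d)\le p(x)+\tau M\|d\|-\tau a(z)<p(x).$$

So $\varepsilon\notin\varepsilon(G)$. Therefore $0\in E(G)$. ∎

**COROLLARY 1** If the implicit equality constraints are faithfully convex, then $E(G_i)=K(G_i)$ for $i=1,2,3$. If $F$ meets $\operatorname{ri}\Omega$, then $E(G)=K(G)$ for every admissible $G$.

PROOF. In both cases we can choose $x^\circ\in F^=$. In the first case this follows from (4), and in the second from $\operatorname{ri}Q=G\cap\operatorname{ri}\Omega$. The left side of (8) then lies in $F^=$, and (3) applies. ∎

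**COROLLARY 2** Fix a nonempty polyhedron $\Omega$. The equalities $E(G_i)=K(G_i)$, $i=1,\dots,6$, hold for all programs over $\Omega$ with faithfully convex constraints if and only if $\Omega$ is affine or $\dim\Omega\le1$.

PROOF. Corollary 1 covers affine $\Omega$. If $\dim\Omega\le1$ and $G$ is admissible, then either $\Omega\subset G$ or $Q=F$ is a point. In either case (8) holds.

Any other $\Omega$ has a facet of positive dimension. Let $s$ be an affine function, nonnegative on $\Omega$, whose zero set in $\Omega$ is this facet. Let $y$ be an affine function taking both signs on the facet. For the single constraint $g=s+y^2$ we get $G_6=\{y=0\}$, which meets $\operatorname{ri}\Omega$. Thus $g(x^\circ)=s(x^\circ)>0$. A point of the facet with small nonzero $y$ violates (8), and Theorem 3 applies. ∎

## V. PROGRAMS WITH LINEAR OBJECTIVE

For a linear program, $K(G)$ is a projection of the optimal set of a dual linear program of about the same size. One might hope to repair the conjecture by describing $E(G)$ through some other small dual program. The next theorem rules this out.

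**THEOREM 4** Consider programs (P) with rational linear data and a rational admissible set $G$.

(a) Deciding whether a rational vector belongs to $E(G)$ is coNP-complete.

(b) Deciding whether $E(G)=K(G)$ is $\Pi_2^p$-complete.

(c) There is $c>0$ such that, for infinitely many $m$, some such program has $m$ constraints, $O(m)$ variables and $O(m)$ inequalities defining $\Omega$, while every polyhedron projecting onto $E(G)$ needs at least $2^{cm/\log m}$ inequalities.

All three lower bounds hold with $G=G_4$. They also hold with $G=G_6$ for unstable programs having one convex quadratic constraint and otherwise linear data.

PROOF. *The construction.* Let $\Phi$ be a Boolean formula in conjunctive normal form, with nonempty clauses and with its variables divided into sets $I\ne\emptyset$ and $I'$. Write $\bar l$ for the negation of a literal $l$. Introduce nonnegative variables $s$ and $y$, one nonnegative $x_l$ for each literal, and one nonnegative $w_C$ for each clause. The other inequalities of $\Omega$ are

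$$x_i+x_{\bar i}\ge s\ \ (i\in I),\qquad x_i+x_{\bar i}\ge1\ \ (i\in I'),$$

$$w_C\le x_{\bar l}\ \ (l\in C),\qquad y\le s,\qquad y\le\sum_Cw_C .$$

Let $b_l=0$ for literals of $I$, and $b_l=1$ for literals of $I'$. Index the constraints by $0$ and the literals, and set

$$p=-s-y,\qquad g^0=-y,\qquad g^l=x_l-b_l .$$

Feasibility forces $s=y=0$. So $\mu=0$, and the choice $h=g^0$ gives $G=G_4=\{y=0\}$.

For the quadratic version, add a free variable $z$ and use

$$p=-s-y-z,\qquad g^0=y^2-y+z^2.$$

Then $G=G_6=\{y=z=0\}$. Increasing $z$ from a feasible point shows that the program is unstable. The following calculation covers both versions.

Let $\Lambda$ be the set of $\lambda\ge0$ that vanish on the literals of $I'$. For a truth assignment $a$ on $I$, let $\lambda(a)$ be the sum of $\lambda_l$ over its true literals. Let $A$ be the set of assignments on $I$ that extend to satisfying assignments of $\Phi$. We claim that

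$$K(G)=\{\lambda\in\Lambda:\lambda(a)\ge1\text{ for all }a\}, \tag{10}$$

$$E(G)=\{\lambda\in\Lambda:\lambda(a)\ge1\text{ for all }a\in A\}. \tag{11}$$

For (10), test the Lagrangian at points of $Q$ with $w=0$. The point with $s=0$, $x_l=0$ on $I$ and $x_l=1/2$ on $I'$ forces $\lambda\in\Lambda$. Taking $s=1$ and $x$ the incidence vector of the true literals of an assignment gives $\lambda(a)\ge1$. Conversely, these conditions imply on $Q$ that

$$\lambda g\ge s\sum_{i\in I}\min\{\lambda_i,\lambda_{\bar i}\}\ge s .$$

For (11), put $u_l=b_l+\varepsilon_l$ and

$$s(u)=\min_{i\in I}(u_i+u_{\bar i}),\qquad \rho(u)=\sum_C\min_{l\in C}u_{\bar l}.$$

The value $\mu_G(\varepsilon)$ is finite exactly when $\varepsilon_0\ge0$, $u\ge0$, and $u_i+u_{\bar i}\ge1$ for $i\in I'$. It then equals $-s(u)$. For such $\varepsilon$ we have two facts.

- If $s(u)\rho(u)>0$, then a small $y>0$ is feasible together with $x=u$ and $s=s(u)$. So $\varepsilon\notin\varepsilon(G)$.
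- If $s(u)\rho(u)=0$ and $\varepsilon_0=0$, then $F_\varepsilon\subset G$. So $\varepsilon\in\varepsilon(G)$.

Apply the second fact to $u_l=0$ on $I$ and $u_l=1/2$ on $I'$, and then to the incidence vectors of satisfying assignments. This shows that the conditions in (11) are necessary.

Conversely, let $\lambda$ satisfy these conditions, and let $\varepsilon\in\varepsilon(G)$ have finite value. We must show $\lambda\varepsilon\ge s(u)$, which is clear if $s(u)=0$. Otherwise $\rho(u)=0$, and every variable has a literal with $u_l>0$. Declare such a literal true, choosing one of least price if both qualify. Each clause contains a literal $l$ with $u_{\bar l}=0$, and this $l$ has been declared true. So the restriction $a$ of the assignment to $I$ belongs to $A$, and

$$\lambda\varepsilon\ge s(u)\lambda(a)\ge s(u).$$

This proves (11).

*Hardness in (a) and (b).* By (11), $0\in E(G)$ exactly when $\Phi$ is unsatisfiable. If $a\notin A$, give price $1$ to the literals of $I$ that are false under $a$, and price $0$ to every other constraint. This vector lies in $E(G)\setminus K(G)$. Hence $E(G)=K(G)$ exactly when every assignment on $I$ extends to a satisfying assignment. That problem is $\Pi_2^p$-complete [13].

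*Membership in (a) and (b).* For any linear program, let $S$ be the set of $x\in Q$ that minimize $p$ over $F_{g(x)}$. Each $x\in S$ has $g(x)\in\varepsilon(G)$. Conversely, each stable perturbation with finite value has an optimal solution in $S$. Therefore

$$E(G)=\{\lambda\ge0:p+\lambda g\ge\mu\text{ on }S\}.$$

In the program with right-hand side $g(x)$, all constraints $g^k$ are active at $x$. By the Kuhn-Tucker conditions, membership of $x\in Q$ in $S$ thus depends only on the active inequalities of $\Omega$, and it persists when more become active. So $S$ is a union of intersections of $G$ with faces of $\Omega$.

A polyhedron defined by inequalities of polynomial bit size has generating points and directions of polynomial bit size [10, Theorem 10.2]. Consequently, a nonnegative $\lambda\notin E(G)$ has a witness $x\in S$ of polynomial size, which can be checked by linear programming. This proves (a).

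The same fact shows that $E(G)$ and $K(G)$ are polyhedra defined by inequalities of polynomial bit size each. If they differ, then $E(G)\setminus K(G)$ contains a point of polynomial size: a vertex of $E(G)$, or a vertex plus a multiple of an extreme direction. Membership in $K(G)$ is decidable in polynomial time. So the problem $E(G)\neq K(G)$ lies in $\Sigma_2^p$, which proves (b).

*Proof of (c).* Göös, Jain and Watson [5, Theorem 1 and the remark after it] give a family of bounded-degree graphs on $r$ nodes whose stable set polytopes need $2^{c'r/\log r}$ inequalities in every extended formulation, for a constant $c'>0$. Take $I$ to be the node set, $I'=\emptyset$, and one clause $\bar i\vee\bar j$ for each edge. Then $m=2r+1$, the program has the stated size, and $A$ consists of the stable sets.

Let $\chi^a\in\mathbb R^m$ be the incidence vector of the true literals of $a$. Blocking duality [4] and (11) give

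$$W:=\{u:\lambda u\ge1\text{ for all }\lambda\in E(G)\}=\operatorname{conv}\{\chi^a:a\in A\}+\mathbb R^m_+ .$$

Suppose $E(G)$ has an extended formulation with $q$ inequalities. Dualizing $\min\{\lambda u:\lambda\in E(G)\}$, as in [8], gives one for $W$ with $q+1$ inequalities. Intersecting $W$ with the equations $u_i+u_{\bar i}=1$ and projecting onto $(u_i)_{i\in I}$ gives the stable set polytope. Hence $q+1\ge2^{c'r/\log r}$. ∎

Larger regularizing sets are sought in [12] because they give more stable perturbations. Even with one constraint, it is hard to decide whether the largest of the six gains anything over the smallest.

**THEOREM 5** Fix a rational $\delta\in(0,1)$. Consider unstable programs with rational data, linear objective and the single constraint $s+y^2\le0$, for which $\min K(G_6)\in[1-\delta,1+\delta]$. It is NP-hard to distinguish between the following cases:

(a) $\varepsilon(G_6)=\varepsilon(G_1)$ and $\min E(G_6)=0$;

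(b) $\varepsilon(G_6)\ne\varepsilon(G_1)$ and $\min E(G_6)\ge1-\delta$.

PROOF. Given a formula $\Phi$ in conjunctive normal form, define functions of $s$ by

$$t_1=s-1,\qquad t_{i+1}=\min\{3t_i,\,3-3t_i\},$$

$$v_i=\max\{0,\tfrac23-t_i\},\qquad v_{\bar i}=\max\{0,t_i-\tfrac13\},$$

$$\rho(s)=\max\{0,1-s\}+\sum_C\min_{l\in C}v_l .$$

The quantities $v_i$ and $v_{\bar i}$ never vanish together. The recursion maps each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. So for every assignment, some $s\in[1,2]$ makes $v_l=0$ on all its true literals. Hence $\rho\ge0$ has a zero exactly when $\Phi$ is satisfiable, and every zero is at least $1$.

We write each intermediate quantity as a difference of convex functions, using the standard identity (see [6])

$$\max\{q-r,\ q'-r'\}=\max\{q+r',\ q'+r\}-(r+r').$$

This yields $\rho=\rho_1-\rho_2$, where $\rho_1,\rho_2$ are computed from affine functions by polynomially many sums, maxima and positive integer multiples. These operations are monotone. Introducing one variable for each step therefore represents both epigraphs as projections of polyhedra of polynomial size. The same recursion computes $\rho_1(0)$ and a common Lipschitz constant $L\ge1$, both of polynomial bit size. Put

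$$\varphi(s)=-s+\frac\delta L\big(\rho_1(s)-\rho_1(0)\big),\qquad \psi=\varphi-\frac\delta L\rho .$$

Both functions are convex, with slopes in $[-1-\delta,-1+\delta]$.

Minimize a new variable $v$ subject to $s+y^2\le0$, where $\Omega$ expresses

$$s\ge0,\qquad v\ge\varphi(s)-y,\qquad v\ge\psi(s).$$

Then $\mu=0$, $G_6=\{y=0\}$, and $\mu_{G_6}(\varepsilon)=\varphi(\varepsilon)$ for $\varepsilon\ge0$. Thus $\min K(G_6)=-\varphi'(0+)$, and $\varepsilon(G_1)=(-\infty,0]$. Since $\psi(0)<0$, the points with $s=0$ and $v=-y$, for small $y>0$, show instability.

Let $\varepsilon>0$. If $\rho(\varepsilon)=0$, then $v\ge\psi(s)\ge\varphi(\varepsilon)$ on $F_\varepsilon$, so $\varepsilon\in\varepsilon(G_6)$. Every equilibrium price is then at least $-\varphi(\varepsilon)/\varepsilon\ge1-\delta$. If $\rho(\varepsilon)>0$, then $s=\varepsilon-y^2$ with small $y>0$ permits $v<\varphi(\varepsilon)$, so $\varepsilon\notin\varepsilon(G_6)$. Hence (b) holds if $\Phi$ is satisfiable, and (a) holds otherwise. ∎

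**REMARK 2.** For satisfiable $\Phi$, the set $\varepsilon(G_6)$ contains a number at least $1$ but no point of $(0,1)$. So $\varepsilon(G)$ need not be closed under decreasing $\varepsilon$, as is asserted after (35) in [12]. The second proof of (1) given there does not use this assertion.

**EXAMPLE 1.** Consider the program

$$\inf\{-s-y:\ s+y^2\le0,\ (s,y)\in\Omega\},\qquad\Omega=\{s\ge0\}.$$

Here $\mu=0$ and $G=G_5=G_6=\{y=0\}$. For $\varepsilon>0$,

$$\mu_G(\varepsilon)=-\varepsilon,\qquad \mu(\varepsilon)=-\varepsilon+\min_{y^2\le\varepsilon}(y^2-y)<-\varepsilon .$$

Thus $\varepsilon(G)=(-\infty,0]$, $K(G)=[1,\infty)$ and $E(G)=[0,\infty)$. At the restricted Kuhn-Tucker price $\lambda=1$, every perturbation outside $\varepsilon(G)$ is worth buying. So $\varepsilon(G)$ cannot be enlarged in (1), and no set of perturbations has $K(G)$ as its set of equilibrium prices.

**EXAMPLE 2.** Equality in (1) can also fail for a stable linear program in the plane. Take

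$$p=-s-y,\qquad g^1=s,\qquad g^2=-y,\qquad\Omega=\{0\le y\le s\}.$$

Choosing $h=g^2$ gives $G=G_4=\{y=0\}$. The value $\mu_G(\varepsilon)$ is finite only for $\varepsilon\ge0$, and there $\mu_G(\varepsilon)=-\varepsilon_1$ while $\mu(\varepsilon)=-2\varepsilon_1$. Hence $K(G)=\{\lambda\ge0:\lambda_1\ge1\}$, but $E(G)=\mathbb R^2_+$.
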